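# A Logarithmic Barrier for Noisy Multi-Fidelity Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees of MFHOO, the multi-fidelity tree-search algorithm of Sen, Kandasamy and Shakkottai, can be improved. Their analysis charges the algorithm as if it descended a single branch of the tree, which gives only a logarithmic rate when costs grow geometrically with depth. We show that this barrier is real. We construct one function that satisfies all their assumptions, has near-optimality dimension zero, and forces simple regret at least $(\log\Lambda)^{-1-o(1)}$ at every large budget $\Lambda$. A matching upper bound gives the exact worst-case exponent for geometric and for polynomial costs. A second construction shows that if smoothness is assumed only at the optimum, MFHOO misses every polynomial rate with probability tending to one.

## 1 Introduction

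In hyper-parameter tuning, a model can be trained on part of the data to get a cheap, biased and noisy estimate of its quality. MFHOO [1] exploits such estimates by running the tree search HOO [2] with a fidelity that increases with depth. The cost of a run therefore depends on the shape of a random tree.

The analysis in [1] bounds this cost by that of a single path. If $n(\Lambda)$ is the length of the longest path affordable with budget $\Lambda$, its simple regret bound is $\tilde O(n(\Lambda)^{-1/(d+2)})$, where $d$ is the near-optimality dimension. When the bias decays as a power of the cost, $n(\Lambda)$ is only of order $\log\Lambda$. A noisy optimistic search should branch heavily, so this accounting looks very wasteful, and [1] closes by suggesting that a finer analysis would give better guarantees.

Our **main contributions** are the following.

*(i)* We construct a function on which MFHOO has simple regret at least $n(\Lambda)^{-1-o(1)}$, for every cost function and budget (Theorem 1). The single-path quantity thus cannot be removed from the analysis.

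*(ii)* We prove an upper bound that matches for polynomial and geometric costs (Theorem 2 and Corollary 1). If depth $h$ costs $h^p$, the worst-case regret is $\Lambda^{-\min\{1/(d+2),\,1/(p+1)\}+o(1)}$. MFHOO attains the minimax exponent exactly when $p\le d+1$.

*(iii)* The failure in Theorem 1 is a rare event. Under the weaker smoothness assumption of [3], we show that failure can be the typical outcome (Theorem 3).

## 2 Related Work

The closest work is [1]. Its single-path count is reused in [4] for delayed feedback. Fiegel, Gabillon and Valko [5] prove minimax lower bounds for deterministic multi-fidelity optimization and nearly match them with a different algorithm. De Montbrun and Gerchinovitz [6] treat certified optimization. These lower bounds apply to all algorithms and decay polynomially for the costs considered here, so they do not detect our barrier. Depth-limited versions of HOO appear in [2, 7] as a way to save computation.

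Shang, Kaufmann and Valko [8] observed that HOO is hard to analyze under the assumption of [3], which led [1] to adopt a stronger one. Theorem 3 separates the two assumptions for MFHOO.

We borrow several ideas. Unlucky early samples are known to give UCB polynomial regret tails [9]. A long chain with side branches is the classical hard instance for UCT [10], where it makes the search descend too slowly. Our chains must make it descend too quickly. We also use the regret decomposition of [2], mixture martingales [11], and a weighted Hardy inequality [12].

## 3 Problem Setting

### 3.1 Partitions and Structural Assumptions

The domain is partitioned by an infinite binary tree. A node $v$ is a cell with depth $|v|$ and representative point $x_v$. We write $\mathcal C(v)$ for its subtree, including $v$. Cells separate points and representatives are distinct, as for dyadic intervals and their midpoints.

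Fix $\nu>0$ and $\rho\in(0,1)$, and put $\epsilon_h=\nu\rho^h$ and $D=\log 2/\log(1/\rho)$. The function $f$ has a unique maximizer $x^*$ with value $f^*$. The *gap* of $x$ is $f^*-f(x)$, and $\Delta_v$ is the infimum of the gaps in $v$. Assumption 1 of [1] is equivalent to the following.

**Assumption 1.** Every point of every cell $v$ has gap at most $\Delta_v+\max\{\Delta_v,\epsilon_{|v|}\}$.

*Local smoothness* [3] requires this only for the cells containing $x^*$.

Fix $C_0\ge2\cdot4^D$ and $d\in[0,D]$. Let $\mathcal F_d$ be the class of functions that satisfy Assumption 1 and
$$\#\{v:|v|=h,\ \Delta_v\le2\epsilon_h\}\le C_0\rho^{-dh}\quad\text{for all }h.\tag{1}$$

### 3.2 Function Evaluations

MFHOO queries a node $v$ of depth $h$ at the fidelity whose bias bound is $\epsilon_h$. It pays $\lambda_h$, where $1\le\lambda_1\le\lambda_2\le\cdots$, and observes $\mu_v+\xi_v$ with $|\mu_v-f(x_v)|\le\epsilon_h$. The noises $\xi_v$ are independent, centered and $\sigma$-sub-Gaussian. We rescale so that $\sigma=1$.

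All our lower bounds use standard Gaussian noise and unbiased fidelities.

### 3.3 Regret

Let $N(\Lambda)$ be the number of queries that fit within the budget, and let $\hat S(\Lambda)$ be their average gap. MFHOO returns one of these points uniformly at random, so its simple regret is $S(\Lambda)=\mathbb E\hat S(\Lambda)$. Define
$$n(\Lambda)=\max\Big\{n:\sum_{h=1}^n\lambda_h\le\Lambda\Big\}.$$
The $t$-th query has depth at most $t$, so $N(\Lambda)\ge n(\Lambda)$. We assume $n(\Lambda)\ge4$ throughout.

## 4 The Algorithm

After $t$ rounds, let $T_v$ be the number of queried nodes in $\mathcal C(v)$, and let $\hat\mu_v$ be the average of their observations. Put $L_t=\sqrt{2\alpha\log t}$. For a queried node define
$$U_v=\hat\mu_v+\frac{L_t}{\sqrt{T_v}}+2\epsilon_{|v|},\qquad B_v=\min\Big\{U_v,\ \max_{u\text{ child of }v}B_u\Big\}.$$
Unqueried nodes have $U_v=B_v=\infty$. Round $t+1$ descends from the root, always entering the child with the larger $B$-value and breaking ties at random. It queries the first unqueried node below the root.

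The algorithm of [1] has $\alpha=1$, while the $t^{-3}$ deviation bound in its analysis corresponds to $\alpha=4$. We cover every $\alpha\ge1$. We refresh all indices in every round, as in HOO and in the analysis of [1]. (The pseudo-code of [1] refreshes only the current path.)

Two properties follow from the definition.

- **(P1)** The $B$-values are nondecreasing along the chosen path. If the path enters $v$, with sibling $s$, then $U_v\ge B_v\ge B_s$. In particular, if $v$ was already queried, so was $s$.
- **(P2)** $B_v$ is at least the minimum of $U$ along any downward path from $v$ to an unqueried node.

## 5 Theoretical Results

Constants $c,C,\kappa>0$ depend only on $\nu,\rho,d,C_0,\alpha$. They do not depend on the costs. Proofs are in the appendices.

**Theorem 1.** *There is a function $f\in\mathcal F_0$ such that, for every cost sequence and budget, with $n=n(\Lambda)$,*
$$S(\Lambda)\ge n^{-\alpha}e^{-C\sqrt{\log n}}.$$
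*Moreover, there are two such functions for which any rule for choosing the final point incurs this regret on at least one.*

Let $m(\Lambda)$ be the larger of $n(\Lambda)$ and $\max\{m\ge2:2m\lambda_{\lceil\kappa\log m\rceil}\le\Lambda\}$, where $\kappa$ is given by Lemma 7.

**Theorem 2.** *For every $f\in\mathcal F_d$, with $n=n(\Lambda)$ and $m=m(\Lambda)$,*
$$S(\Lambda)\le C\Big(\frac{\log m}{m}\Big)^{\frac1{d+2}}+\frac{C\log^3n}{n^\alpha}.$$
*Also, $\hat S(\Lambda)\le C(\log m/m)^{1/(d+2)}$ with probability at least $1-Cn^{-\alpha/2}\log^3n$.*

**Corollary 1.** *As $\Lambda\to\infty$,*
$$\sup_{f\in\mathcal F_d}S(\Lambda)=\begin{cases}\Lambda^{-\min\{\frac1{d+2},\,\frac{\alpha}{p+1}\}+o(1)}&\text{if }\lambda_h\asymp h^p,\ p\ge0,\\[2pt](\log\Lambda)^{-\alpha+o(1)}&\text{if }\lambda_h\asymp\gamma^h,\ \gamma>1.\end{cases}$$
*The supremum also ranges over admissible biases and noises.*

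The corollary is unchanged if costs are capped at a top-fidelity cost of order $\Lambda$, the regime emphasized in [1].

**Comparison with [1].** For linear costs, Corollary 1 of [1] gives $\tilde O(\Lambda^{-1/(2d+4)})$. The true exponent is twice as large. For geometric costs, [1] gives $(\log\Lambda)^{-1/(d+2)+o(1)}$. The power of the logarithm can be improved to $\alpha$ and no further.

**Remark 1.** The barrier belongs to the algorithm. Suppose we stop raising the fidelity at depth $H$, and replace $2\epsilon_h$ in the index by $\epsilon_h+\epsilon_{\min\{h,H\}}$. Appendix C shows that then
$$S(\Lambda)\le C\epsilon_H+C(\lambda_H\log\Lambda/\Lambda)^{1/(d+2)}.$$
A suitable $H$ gives the minimax exponent $1/(d+2)$ for every $p$, and a polynomial rate for geometric costs.

**Illustrative Example.** Suppose training on $s$ samples costs $s$ and has bias bound $s^{-1/2}$, so that $\lambda_h\asymp\epsilon_h^{-2}$. For $d=0$ and $\alpha=1$, the worst-case regret of MFHOO is $(\log\Lambda)^{-1+o(1)}$. The capped algorithm achieves $\tilde O(\Lambda^{-1/4})$.

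For geometric costs, Theorem 2 shows that $\hat S(\Lambda)$ is still polynomially small with probability tending to one, uniformly over $\mathcal F_d$. This fails under local smoothness alone.

**Theorem 3.** *For every large $n$ there is a locally smooth $f$, satisfying (1) with $d=0$, with the following property. Whenever $n(\Lambda)=n$, with probability $1-o(1)$ as $n\to\infty$,*
$$N(\Lambda)\le e^{C\log^4n}\qquad\text{and}\qquad\hat S(\Lambda)\ge e^{-C\log^4n}.$$

For geometric costs, the budget is then exhausted after $e^{O((\log\log\Lambda)^4)}=\Lambda^{o(1)}$ queries. We do not claim that the power $4$ is optimal.

## 6 Conclusion

The cost of a single branch governs the worst-case expected regret of MFHOO once costs grow quickly. A finer analysis doubles the known exponent for linear costs, but cannot give a polynomial rate for geometric costs. Both constructions use functions that are rough away from the optimum, which the respective assumptions allow. It remains open whether $N(\Lambda)$ can be polynomial in $n(\Lambda)$ in Theorem 3.

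## References

[1] R. Sen, K. Kandasamy, S. Shakkottai. Noisy blackbox optimization with multi-fidelity queries: a tree search approach. arXiv:1810.10482; AISTATS 2019.

[2] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. JMLR 12, 2011.

[3] J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. NeurIPS 2015.

[4] J. Wang, D. Basu, I. Trummer. Procrastinated tree search. arXiv:2110.07232.

[5] C. Fiegel, V. Gabillon, M. Valko. Adaptive multi-fidelity optimization with fast learning rates. AISTATS 2020; arXiv:2604.16239.

[6] É. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertain. Quantif. 12, 2024.

[7] R. Quinteiro, F. Melo, P. Santos. Limited depth bandit-based strategy for Monte Carlo planning in continuous action spaces. arXiv:2106.15594.

[8] X. Shang, E. Kaufmann, M. Valko. General parallel optimization without a metric. ALT 2019.

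[9] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoret. Comput. Sci. 410, 2009.

[10] P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. UAI 2007.

[11] V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab. 32, 2004.

[12] E. T. Copson. Note on series of positive terms. J. London Math. Soc. 2, 1927.

## Appendix A: The Search Is Balanced Where the Function Is Flat

For a set $A$ of nodes, let $T(A)$ and $\xi(A)$ be the number and the noise sum of its queried nodes. Put $Z(A)=\xi(A)/\sqrt{T(A)}$, with $0/0=0$, and $Z_v=Z(\mathcal C(v))$. We write $L$ for $L_t$ when the time is clear.

**Lemma 1.** *For a fixed node $v$, $x\ge1$ and $t\ge2$, the probability that $|Z_v|>x$ at some time up to $t$ is at most $Cx^2e^{-x^2/2}\log t$.*

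*Proof.* In their order of arrival, the noises in $\mathcal C(v)$ are conditionally 1-sub-Gaussian. Split the range of $T_v$ into $O(x^2\log t)$ geometric intervals of ratio $1+x^{-2}$. On each, the maximal inequality gives probability at most $2\exp(-x^2/(2+2x^{-2}))\le4e^{-x^2/2}$. ∎

**Lemma 2.** *For each $t\ge16$ there is an event $E_t$, of probability at least $1-t^{-\alpha-1}$, on which the following hold at time $t$.*

*(a) Every queried node has $|Z_v|\le CL$.*

*(b) Suppose round $t+1$ passes through consecutive queried nodes $v_0,\dots,v_k$. Let $T=T_{v_0}$, and let $\omega\ge2\epsilon_{|v_0|}+|\mu_u-\mu_{u'}|$ for all queried $u,u'\in\mathcal C(v_0)$. Then*
$$k\le\log_2T+C\sqrt{k\Big(1+\frac{\omega^2T+k\log\log t}{\log t}\Big)}.\tag{2}$$
*In particular, for $t\ge C$,*
$$k\le2\log_2T+C(1+\omega^2T/\log t).\tag{3}$$

*Proof.* **Noise along a path.** Put $\ell=\lceil\log_2t\rceil+1$. Draw $i$ uniformly from $\{0,\dots,\ell-1\}$, then draw $\theta\sim\mathcal N(0,2^{-i})$. Define
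$$M(A)=\mathbb E_\theta\exp\big(\theta\xi(A)-\theta^2T(A)/2\big).$$
The Gaussian integral with $2^i\le T(A)<2^{i+1}$ gives $M(A)\ge e^{Z(A)^2/4}/(2\ell)$. This also holds when $T(A)=0$. For fixed disjoint sets, the product of their $M$'s is a mixture of supermartingales, so it has mean at most one.

For a node $s$, let $\bar M(s)$ be the average of $\ell^{-1}\sum_{i<\ell}M(\mathcal C(u_i))$ over the $2^\ell$ downward paths $s=u_0,\dots,u_\ell$. At least half of these paths end at an unqueried node. On one such path the averaged quantity is at most $2\bar M(s)$. Every node $u$ on that path satisfies
$$Z_u^2\le\Xi(s)^2:=4\log(4\ell^2\bar M(s)).\tag{4}$$

Given a downward path $v_0,\dots,v_k$, let $s_i$ be the sibling of $v_i$. Put $A_i=\{v_{i-1}\}\cup\mathcal C(s_i)$ for $1\le i\le k$, and $A_{k+1}=\mathcal C(v_k)$. Conditionally on the history up to the selection of $v_0$, both $\prod_iM(A_i)$ and $\prod_i\bar M(s_i)$ have mean at most one.

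Let $E_t$ be the event that both products are at most $4^{k+1}t^{\alpha+2}$, for every $k\ge0$ and every path starting at a queried node. There are $t$ rounds in which $v_0$ may be selected, and $2^k$ paths from it. Markov's inequality and a union bound give $\mathbb P(E_t^c)\le t^{-\alpha-1}$. On $E_t$,
$$\sum_iZ(A_i)^2+\sum_i\Xi(s_i)^2\le C(\log t+k\log\log t).\tag{5}$$
Taking $k=0$ proves (a).

**Comparing siblings.** Write $T_i=T_{v_i}$, $S_i=T_{s_i}$ and $\xi_i=\xi(\mathcal C(v_i))$. Properties (P1), (P2) and (4) give
$$\frac{L-\Xi(s_i)}{\sqrt{S_i}}\le\omega+\frac L{\sqrt{T_i}}+\frac{|\xi_i|}{T_i}.$$
(This is trivial if $\Xi(s_i)>L$.) Set $e_i=0$ if $S_i\ge T_i$, and otherwise set
$$e_i=\big(\Xi(s_i)+\omega\sqrt{S_i}+\sqrt{S_i}\,|\xi_i|/T_i\big)/L.$$
Then $T_{i-1}/T_i\ge1+(1-e_i)_+^2\ge2^{1-2e_i}$. Multiplying over $i$ and using Cauchy–Schwarz,
$$k\le\log_2T+2\Big(k\sum_ie_i^2\Big)^{1/2}.\tag{6}$$

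When $S_i<T_i$ we have $T(A_i)\le T_i$ and $T_{i-1}\le2T_i$. Since $\xi_i=\xi_{i-1}-\xi(A_i)$,
$$\sqrt{S_i}\,|\xi_i|/T_i\le2\sqrt{T(A_i)}\,|\xi_{i-1}|/T_{i-1}+|Z(A_i)|.$$
The weighted Hardy inequality [12] states that, for $p_i>0$ and real $y_i$,
$$\sum_ip_i\Big(\frac{y_1+\dots+y_i}{p_1+\dots+p_i}\Big)^2\le4\sum_i\frac{y_i^2}{p_i}.$$
Applied to the sizes and noise sums of $A_{k+1},\dots,A_1$, it gives $\sum_iT(A_i)(\xi_{i-1}/T_{i-1})^2\le4\sum_iZ(A_i)^2$.

Combining this with (5) and $\sum_iS_i\le T$, we get $L^2\sum_ie_i^2\le C(\log t+k\log\log t+\omega^2T)$. Now (6) gives (2), and (3) follows by the AM–GM inequality. ∎

**Notation for the constructions.** For a point $y$, let $h_y(x)$ be the depth of the smallest cell containing both $x$ and $y$. Put $\varphi_y(x)=-\epsilon_{h_y(x)}$ and $\varphi_y(y)=0$. This function is constant on every cell not containing $y$, and it satisfies Assumption 1. Its count in (1) is at most $2^D$, because $\rho^{-D}=2$.

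Call the two children of the root $o$ and $w_1$. Fix a downward path $w_1,w_2,\dots$, called the *spine*. For $j\ge2$, let $s_j$ be the sibling of $w_j$.

## Appendix B: Proof of Theorem 1

We place a trap below $w_1$. Each side tree of the trap has high values near its root and lower values further down. The fraction of low values below each spine node stays small, so the search abandons the side trees and advances along the spine.

### B.1 The function

Put $a=\nu/4$. Choose $J\ge2$ with $\sum_{j\ge J-1}2\epsilon_j\le a/16$, and put $\delta=\epsilon_{J-1}-\epsilon_J$. Let $r_j=r+\lceil\sqrt{\log j}\rceil$, where the integer $r$ will be large. Until $r$ is fixed, constants do not depend on it.

A node of $\mathcal C(w_J)$ is *bad* if it lies more than $r_j$ levels below $s_j$ for some $j>J$. The other nodes of $\mathcal C(w_J)$ are *good*. Choose $x^*\in o$ and set $f=\varphi_{x^*}$ on $o$. On $w_1$, set
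$$f=\begin{cases}-\nu/2&\text{at representatives of good nodes},\\-\nu/2-a&\text{at representatives of bad nodes},\\-\nu&\text{elsewhere.}\end{cases}$$
All gaps in $w_1$ lie in $[\nu/2,\nu]$, so Assumption 1 holds. Cells in $w_1$ count in (1) only when $h\le2D$. Hence $f\in\mathcal F_0$.

### B.2 A run confined to the trap

Consider an auxiliary run that queries $o$ once, with zero noise, and never enters $o$ again. It otherwise follows MFHOO. The proof of Lemma 2 applies to it unchanged.

Let $G$ be the event that:

1. $E_t$ holds for all $t\ge t_1$.
2. For all $t\ge t_1$, every queried spine node has $L_t+Z_{w_j}\ge-\delta\sqrt{T_{w_j}}$.
3. The first $t_1$ noises have absolute value at most $K$.

The node $w_j$ cannot be queried before round $j$. With $j'=\max\{j,t_1\}$, condition 2 therefore fails with probability at most
$$\sum_{j,T\ge1}e^{-(L_{j'}+\delta\sqrt T)^2/2}\le C\sum_{j\ge1}(j')^{-\alpha}e^{-\delta L_{j'}}.$$
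Since $\alpha\ge1$, this tends to zero as $t_1\to\infty$. Fix $t_1$ and $K$, independently of $r$, so that $\mathbb P(G)\ge1/2$ and (3) applies from time $t_1$. Lemmas 3–5 hold on $G$.

**Lemma 3.** *There is $t_2\ge t_1$, independent of $r$, such that $T_{w_J}\ge t/2$ for all $t\ge t_2$.*

*Proof.* For $t\ge t_1$, condition 2 and (P2) give
$$B_{w_1}\ge-\nu+2\epsilon_{J-1}-\delta=-\nu+2\epsilon_J+\delta.$$
Any queried node $u\ne w_J$ of depth $J$ has $U_u\le-\nu+2\epsilon_J+CL/\sqrt{T_u}$. By (P1), it is entered only while $T_u\le C\log t$. So at most $t_1+C\log t$ queries fall outside $\mathcal C(w_J)$. ∎

From now on $r\ge t_2$.

**Lemma 4.** *For large $r$, a bad node of $\mathcal C(s_j)$ is queried only when $T_{s_j}\ge r_j^{16}$.*

*Proof.* Consider the first such query, and suppose $T_{s_j}<r_j^{16}$. All earlier queries in this subtree have the same mean. Apply (3) from the node $\lceil r_j/2\rceil$ levels below $s_j$ on the chosen path, with $\omega=2\nu\rho^{r_j/2}$. For large $r$ we have $\omega^2T\le1$, so $\lfloor r_j/2\rfloor\le32\log_2r_j+C$. This is false for large $r$. ∎

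**Lemma 5.** *For large $r$, the depth $k(t)$ of the deepest queried spine node satisfies, for all $t\ge t_2$,*
$$t\le Ck(t)\big(2^{r_{k(t)+1}}+\log t\big).\tag{7}$$

*Proof.* Let $b_v$ be the number of queried bad nodes in $\mathcal C(v)$. Inside the trap, normalize the indices as
$$\tilde U_v=\frac{U_v+\nu/2}a=-\frac{b_v}{T_v}+\frac{L+Z_v}{a\sqrt{T_v}}+\frac{2\epsilon_{|v|}}a,$$
and define $\tilde B_v$ in the same way. For $j\ge J$, let
$$\Phi(j,T)=\frac1{16}+\sum_{i>j}\Big(\frac{2\epsilon_i}a+\frac1{40i^2}\Big)+\frac1{40}\sum_{i=1}^T\frac1{i\log^2(i+1)}.$$
The last sum is below $4$, so $\Phi\le1/4$. Also, $\Phi$ decreases in $j$ and increases in $T$. We prove by induction on time that
$$b_{w_j}\le T_{w_j}\Phi(j,T_{w_j})\quad\text{for all }j\ge J.\tag{8}$$
This holds at time zero. Assume it holds at all times before $t$.

**Side trees are small.** At those times, from $t_1$ on, condition 2 and (P2) give $\tilde B_{w_j}\ge-1/4-1/16$. If $T_{s_j}\ge2^{r_j+2}$, at least half of the queried nodes of $\mathcal C(s_j)$ are bad, so
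$$\tilde U_{s_j}\le-1/2+1/16+CL/\sqrt{T_{s_j}}.$$
By (P1), $s_j$ is then entered only if $T_{s_j}\le CL^2$. Thus at time $t$,
$$T_{s_j}\le C(2^{r_j}+\log t)\quad\text{for }j>J.\tag{9}$$
Summing over $j\le k(t)+1$ and using Lemma 3 gives (7) at time $t$, if $t\ge t_2$. It follows that
$$\log t\le C(r+\log k(t)).\tag{10}$$

**The invariant at time $t$.** We use downward induction on $j$, starting at an unqueried spine node. Suppose (8) holds for some $j>J$ and that $w_{j-1}$ is queried. Write $T'=T_{w_j}$, $S=T_{s_j}$ and $T=T_{w_{j-1}}=1+T'+S$. We have $b_{w_{j-1}}=b_{w_j}+b_{s_j}$ and
$$\Phi(j-1,T)-\Phi(j,T')\ge\frac{2\epsilon_j}a+\frac1{40j^2}+\frac S{40T\log^2(T+1)}.$$
With $y=\log(T+1)$, it therefore suffices to prove
$$b_{s_j}\le S\Big(\Phi(j,T')+\frac{2\epsilon_j}a+\frac1{40y^2}\Big)+\frac T{40j^2}.\tag{11}$$
Assume $b_{s_j}>0$, which implies $t\ge t_2$. Since $k(t)\le j+T$ and $\log j\le r_j^2$, (10) gives $\log t\le C(r_j^2+y)$.

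*Case $y>r_j^3$.* By (9),
$$40j^2b_{s_j}\le Ce^{2y^{2/3}}\big(e^{y^{1/3}}+y\big).$$
As $y>r^3$, this is at most $e^y-1=T$ for large $r$. So (11) holds.

*Case $y\le r_j^3$.* Here $L_t\le Cr_j^{3/2}$. Consider the time just before the last bad query in $\mathcal C(s_j)$, and any spine node $w_i$ with $i\ge j$ queried by then.

- If $b_{w_i}=0$, condition 2 gives $\tilde U_{w_i}\ge-1/16\ge-\Phi(j,T')$.
- Otherwise $T_{w_i}\ge r_j^{16}$ by Lemma 4. Then (8) and Lemma 2(a) give $\tilde U_{w_i}\ge-\Phi(j,T')-Cr_j^{-13/2}$.

By (P1) and (P2), the latter bound also holds for $\tilde U_{s_j}$. Since $T_{s_j}\ge r_j^{16}$ at that time, the fraction of bad queries in $\mathcal C(s_j)$ was at most
$$\Phi(j,T')+2\epsilon_j/a+Cr_j^{-13/2}.$$
The last bad query raises this fraction by at most $r_j^{-16}$, and later queries only lower it. For large $r$, $Cr_j^{-13/2}\le r_j^{-6}/40\le1/(40y^2)$. This proves (11) and completes both inductions. ∎

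### B.3 Entering the trap

Fix $r$. By (7), $k(t)\ge te^{-C\sqrt{\log t}}$ for $t\ge t_2$. On $G$, the auxiliary run has therefore queried $w_1,\dots,w_{n+1}$ by a deterministic time $t_0\le ne^{C\sqrt{\log n}}$. These queries alone cost more than $\Lambda$.

On $G$, conditions 2 and 3 give $B_{w_1}\ge-\nu-K-\delta$ at all times. Couple the real run to the auxiliary one by using the same tie-breaking and the same noises in $\mathcal C(w_1)$. Let
$$F=\{\xi_o<-L_{t_0}-K-\delta-3\nu\}.$$
On $F\cap G$, once $o$ has been queried we have $U_o<B_{w_1}$ up to time $t_0$. So the two runs make the same first $t_0$ queries, and the budget runs out with only one query in $o$.

The events $F$ and $G$ are independent. The Gaussian tail bound gives
$$\mathbb P(F\cap G)\ge n^{-\alpha}e^{-C\sqrt{\log n}}.$$
On this event $\hat S(\Lambda)\ge\nu/4$, which proves the first claim.

For the second claim, take the child of $o$ that does not contain $x_o$, and place $x^*$ in either of its two children. The two resulting functions produce the same observations on $F\cap G$. Every point has gap at least $\min\{\epsilon_2,\nu/2\}$ under one of them. For any recommendation rule, the two regrets therefore sum to at least $c\,\mathbb P(F\cap G)$. ∎

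## Appendix C: Proofs of Theorem 2 and Corollary 1

Let $O_t$ be the event that some child of the root has $B\ge f^*-2\nu/\sqrt t$ at time $t$. Let $\tau$ be the first time, no smaller than the threshold in (3), from which $E_t\cap O_t$ always holds.

**Lemma 6.** *$\mathbb P(\tau>t)\le Ct^{-\alpha}\log^3t$ for $t\ge2$.*

*Proof.* Consider the times in $[t,2t)$. Put $h=\lceil(D/2)\log_22t\rceil$, so that $\epsilon_h\le\nu/\sqrt{2t}$. Consider the paths that follow $x^*$ to depth $h$ and then continue for $\lceil\log_24t\rceil$ levels. At most half of their endpoints are queried by time $2t$.

Say that a node *fails* if $|Z_v|>L_t$ at some time up to $2t$. By Lemma 1, each path contains a failed node with probability at most $Ct^{-\alpha}\log^3t$. By Markov's inequality, except with twice that probability, some path has no failed node and an unqueried endpoint.

On that path, Assumption 1 and the bias bound give $U\ge f^*$ down to depth $h$, and $U\ge f^*-2\epsilon_h$ below it. By (P2), $O_{t'}$ holds for all $t'\in[t,2t)$. Summing over dyadic intervals and adding the failure probabilities of the events $E_{t'}$ finishes the proof. ∎

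For $t\ge\tau$, (P1) and Lemma 2(a) show that every queried node $v$ entered in round $t+1$ satisfies
$$\Delta_v\le3\epsilon_{|v|}+CL/\sqrt{T_v}.\tag{12}$$

**Lemma 7.** *There is $\kappa$ such that, for $t\ge\tau$, query $t+1$ has depth at most $\kappa\log t$.*

*Proof.* Suppose the query is deeper than $h=\lceil(D/2)\log_2t\rceil$, and let $v$ be its ancestor at depth $h$. Assumption 1 allows $\omega=\Delta_v+5\epsilon_h$ in Lemma 2. By (12) and $\epsilon_h\le\nu/\sqrt t$, we have $\omega^2T_v\le C\log t$. Now apply (3). ∎

**Lemma 8.** *For every $N\ge2$, the first $N$ queries have average gap at most*
$$\nu\min\{\tau/N,1\}+C(\log N/N)^{1/(d+2)}.$$

*Proof.* Let $I_h$ be the set of nodes of depth $h$ with $\Delta_v\le4\epsilon_h$. Their points have gap at most $8\epsilon_h$. Applying (1) to their ancestors $\lceil D\rceil$ levels higher gives $|I_h|\le C\rho^{-dh}$.

The first $\tau$ queries have gap at most $\nu$. Fix a cutoff $H'$ and split the later queries into three groups.

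- Those in a subtree rooted in $I_{H'}$ contribute at most $8N\epsilon_{H'}$ to the sum of gaps.
- Those at nodes of $I_h$, for $h<H'$, contribute at most $8\epsilon_h|I_h|$, since each node is queried once.
- Each remaining query enters a node outside $I_h$ with parent in $I_{h-1}$, for some $h\le H'$. By (12), that node is entered at most $C\epsilon_h^{-2}\log N$ times after $\tau$. Each such query has gap at most $8\epsilon_{h-1}$.

The total is at most $CN\rho^{H'}+C\rho^{-(d+1)H'}\log N$. Choose $\rho^{H'}\asymp(\log N/N)^{1/(d+2)}$. ∎

*Proof of Theorem 2.* Suppose $\tau\le n/2$. Since costs are nondecreasing, the first $\tau$ queries cost at most $\Lambda/2$. If $m>n$, Lemma 7 shows that the other queries up to round $m$ cost at most $\Lambda/2$. So $N(\Lambda)\ge m$. Lemma 8 now gives
$$S(\Lambda)\le\nu\,\mathbb P(\tau>n/2)+\frac{\nu\,\mathbb E\min\{\tau,m\}}m+C\Big(\frac{\log m}m\Big)^{\frac1{d+2}}.$$
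Lemma 6 bounds the first term. It also gives $\mathbb E\min\{\tau,m\}\le C\log^4m$, so the third term absorbs the second. For the probability bound, apply the same argument on the event $\tau\le\sqrt n$. ∎

*Proof of Remark 1.* For the capped algorithm, the index still compensates for the bias. Hence Lemmas 2(a) and 6 hold, and (12) holds for $|v|\le H$. Use the cutoff $\min\{H,H'\}$ in Lemma 8, together with $N(\Lambda)\ge\lfloor\Lambda/\lambda_H\rfloor$. ∎

*Proof of Corollary 1.* For geometric costs, $n\asymp\log\Lambda$ and $m$ is at least a fixed power of $\Lambda$. Theorems 1 and 2 give the claim.

For polynomial costs, $n\asymp\Lambda^{1/(p+1)}$ and $m=\Lambda^{1-o(1)}$. It remains to recall the standard bound $c\Lambda^{-1/(d+2)}$ for any algorithm making at most $\Lambda$ queries.

Take the least $H\ge1$ with $\Lambda\nu^2\rho^{(d+2)H}\le1/8$, and put $q=\max\{1,\lfloor dH/D\rfloor\}$. Fix a cell $v$ of depth $H-q$, and a point $y_i$ in each of its $2^q$ descendants $v_i$ of depth $H$. Let $f_0$ equal $-\epsilon_H$ on $v$ and $\varphi_{y_1}$ elsewhere. Let $f_i$ equal $\varphi_{y_i}$ on $v_i$ and $f_0$ elsewhere.

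Each $f_i$ satisfies Assumption 1. Its count in (1) is at most $\max\{2^D,2^{h-H+q}\}$ for $h\le H+D$, and at most $2^D$ otherwise. Both bounds are at most $2^{D+1}\rho^{-dh}$, so $f_i\in\mathcal F_d$.

The difference $f_i-f_0$ is supported on $v_i$ and bounded by $\epsilon_H$. By Pinsker's and Jensen's inequalities, the probability under $f_i$ of returning a point of $v_i$, averaged over $i$, is at most
$$2^{-q}+\sqrt{\Lambda\epsilon_H^2/2^{q+2}}\le3/4.$$
So some $f_i$ forces regret at least $\epsilon_H/4$. ∎

## Appendix D: Proof of Theorem 3

The trap must now stay attractive without an unlucky sample. We vary the depths of the side trees in a ruler pattern, so that unfinished side trees dilute the low values found in finished ones.

### D.1 The function

Put $q=\lceil\log_2n\rceil$ and $H=q^4$. For $1\le i\le n$, write $i+11=12u+e$ with $0\le e<12$, and let $2^z$ be the largest power of two dividing $u$. Set
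$$r_{H+i}=q^2(12z+e+1).$$
These numbers lie in $[q^2,Cq^3]$, and distinct values differ by at least $q^2$. Between any two indices with the same value, there are at least twelve indices with larger values.

A node is *bad* if it lies more than $r_j$ levels below $s_j$ for some $H<j\le H+n$. Choose $x^*\in o$ and define:

- $f=\varphi_{x^*}$ on $o$;
- $f=-\epsilon_{j-1}$ on $s_j$, for $2\le j\le H$;
- $f=-\nu$ at representatives of bad nodes, and $f=-\epsilon_H$ elsewhere on $w_H$.

This function is locally smooth. Each half of the domain contributes at most $2^D$ cells to (1).

Let $R_v$ be $\nu-\epsilon_H$ times the number of queried bad nodes in $\mathcal C(v)$. Call $s_j$ *clean* if $R_{s_j}=0$, and *dirty* otherwise.

### D.2 A typical event

Put $t_1=2^{q^2/2}$ and $t_2=2^{q^5}$. Let $V$ consist of $w_1,\dots,w_{H+n}$ and, for each $H<j\le H+n$, the leftmost path from $s_j$ down $r_j$ levels. For large $n$ we have $|V|\le2^{2q}$.

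By Lemmas 1 and 2, the following both hold with probability $1-o(1)$:

- $E_t$ holds for all $t\ge H$.
- $|Z_v|\le0.01L_t$ for all $v\in V$ and $t_1\le t\le t_2$.

We work on this event. We consider only times $t\le t_2$ at which $w_{H+n}$ is unqueried.

First we show that
$$s_j\text{ dirty}\ \Longrightarrow\ T_{s_j}\ge2^{r_j-q^2/4}.\tag{13}$$
Consider the time just before the first bad query in $\mathcal C(s_j)$. We may assume $T_{s_j}\le2^{r_j}$. Apply Lemma 2 with $k=r_j$ and $\omega=2\epsilon_H$, so that $\omega^2T_{s_j}\le1$. Inequality (3) gives $\log t\ge cr_j$. Then (2) gives $r_j\le\log_2T_{s_j}+C\sqrt{r_j\log r_j}$. The last term is $o(q^2)$, which proves (13). In particular, no bad node is queried up to time $t_1$.

### D.3 The invariant

We prove by induction on time that
$$R_{w_j}\le0.45\,L\sqrt{T_{w_j}}\quad\text{for }j\ge H.\tag{14}$$
This is trivial up to time $t_1$. Assume it holds before time $t$. At those times, from $t_1$ on, (P2) gives
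$$B_{w_j}+\epsilon_H\ge0.54\,L/\sqrt{T_{w_j}}\quad\text{for queried }w_j,\ j\ge H.\tag{15}$$

**Sizes.** If $T_{s_j}\ge2^{r_j+2}$, at least half of the queries in $\mathcal C(s_j)$ are bad. Then $U_{s_j}+\epsilon_H\le-\nu/2+o(1)<0$, so by (15) the node $s_j$ is not entered. Hence, up to time $t$,
$$T_{s_j}\le2^{r_j+2},\qquad T_{w_H}\le2^{Cq^3},\qquad\epsilon_H\sqrt{T_{w_H}}=o(1).\tag{16}$$

**Dirty side trees.** Just before the last bad query in $\mathcal C(s_j)$, write $S=T_{s_j}$ and $T=T_{w_j}$. By (P1), (15) and (16),
$$R_{s_j}\le L\big(1.01\sqrt S-0.5\,S/\sqrt T\big).$$
For $y\ge0$ we have $1.01y-0.5y^2\le0.39(0.8+0.6y)\le0.39\sqrt{1+y^2}$. Apply this with $y=\sqrt{S/T}$. The last bad query adds at most $\nu$, which is negligible by (13). Since the counts and $L$ only increase, at time $t$,
$$R_{s_j}\le\min\Big\{2L\sqrt{T_{s_j}},\ 0.4L\sqrt{T_{w_{j-1}}}\Big\}.\tag{17}$$

**Clean side trees.** Suppose $s_j$ is clean and $T_{w_j}>t_1+1$ at time $t$. Consider the last round that entered $w_j$. Applying (P1), and (P2) along the leftmost path from $s_j$, the counts just before that round satisfy
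$$0.99L/\sqrt{T_{s_j}}\le1.01L/\sqrt{T_{w_j}}+2\epsilon_H.$$
By (16), it follows that at time $t$,
$$T_{w_{j-1}}\ge1.5\,T_{w_j}.\tag{18}$$

**Summation.** Fix $j\ge H$ and put $T=T_{w_j}$. If no side tree below $w_j$ is dirty, (14) is trivial. Otherwise let $r^*$ be the largest $r_i$ among dirty $s_i$ with $i>j$.

Between two dirty side trees with $r_i=r^*$ lie twelve side trees with larger $r_i$. These are clean, and (13) shows that (18) applies to each. So by (17), the dirty side trees with $r_i=r^*$ contribute to $R_{w_j}$ at most
$$0.4L\sqrt T\sum_{l\ge0}1.5^{-6l}\le0.44L\sqrt T.$$
Every other dirty side tree below $w_j$ has size at most $2^{r^*-q^2+2}$, whereas $T\ge2^{r^*-q^2/4}$ by (13). There are at most $2^q$ of them. By (17), they contribute at most $4\cdot2^{q-3q^2/8}L\sqrt T\le0.01L\sqrt T$. This proves (14).

### D.4 The search reaches the end of the spine

Let $t\ge t_1$. For $j\ge H$, (15) and (16) give $U_{w_j}\ge\epsilon_H$. For $j<H$, all values in $w_j$ other than the bad ones are at least $-\epsilon_j$. Hence (14) gives
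$$U_{w_j}\ge-\epsilon_j+2\epsilon_j+0.54L/\sqrt{T_{w_j}}\ge\epsilon_H.$$
So $B_{w_1}\ge\epsilon_H$, and by (P1) every node on the chosen path has $U\ge\epsilon_H$.

A queried node $u$ of depth $H'=H+\lceil2D\rceil$ has $U_u\le\epsilon_H/2+CL/\sqrt{T_u}$. It is therefore entered only while $T_u\le Cq^5\epsilon_H^{-2}$. As long as $w_{H+n}$ is unqueried, we thus have
$$t\le t_1+C2^{H'}q^5\epsilon_H^{-2}\le2^{Cq^4}.$$
For large $n$ this is below $t_2-1$. So $w_{H+n}$ is queried within $2^{Cq^4}$ rounds, and by then the spine alone has cost more than $\Lambda$. Hence $N(\Lambda)\le2^{Cq^4}$.

Finally, $w_1$ is one of the first two queries and has gap at least $\epsilon_H$. Therefore $\hat S(\Lambda)\ge\epsilon_H/N(\Lambda)\ge2^{-Cq^4}$. ∎
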